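\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\done}{\hfill$\square$}

\title{On knotting of the total set of discrete-time PID stabilizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PID stabilizers of a discrete-time plant form a stack of convex polygons. This paper asks whether such a stack can be knotted. The plant is strictly proper, and the second controller pole is fixed inside the unit circle. Up to a boundary collar, a nonempty total set of stabilizers is always a disjoint union of handlebodies. Conversely, the interior of every such union, however knotted and linked, is ambient isotopic to the total set of one stable minimum-phase plant. A link of arc index $n$ is obtained at plant order $18n+23$, and linear growth in $n$ is necessary in the worst case.
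\end{abstract}

\section{INTRODUCTION}
In suitable coordinates, fixing one parameter of a PID controller leaves a stable region that consists of convex polygons. This was derived from the Hermite--Biehler theorem in \cite{datta}, from the Nyquist plot in \cite{soylemez} and from singular frequencies in \cite{ackermann}. The discrete-time version used here is that of Bajcinca \cite{bajcinca}, who assembles the total set of stabilizers from its slices. Two questions about the assembled solid arise: (A) which solids, embedded in which way in the parameter space, can occur, and (B) what plant order a given embedding requires.

Earlier topological work mainly counts components, see \cite{gryazina} for one and two parameters, \cite{bu} for a scalar gain and \cite{feng} for decentralized gains. Disconnected PID regions appear in \cite{survey}. Recently, Lee \cite{lee} found a segment of plants whose set of robust gains has the homotopy type of a circle. Neither a component count nor a homotopy type distinguishes a knotted ring from an unknotted one, and questions (A) and (B) appear not to have been posed.

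The present paper answers both for strictly proper plants and a fixed stable second controller pole. Section~\ref{sec:basic} shows that the polygonal slices force the total set to be a union of handlebodies, up to a collar. Sections~\ref{sec:cyl} and~\ref{sec:knots} show that there is no other topological restriction, even for one stable minimum-phase plant. The difficulty is that the unstable set is a union of straight lines, so a cut that separates two strands of a knot continues through the whole picture. Section~\ref{sec:order} proves that the order of the constructed plants is optimal in the worst case, up to a constant factor. The trefoil serves as the running example.

The construction uses the arc presentations of \cite{cromwell,leenooh}. Imposing constraints through root clusters at separate frequencies is a device also found in the hardness proofs \cite{lofberg,barkai}. Closed curves whose three shadows have no holes are known, see \cite{bose} and the knotted example in \cite{goucher}. Here the cuts must also remove everything that does not belong to the thickened knot.

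\section{Problem definition}
Let $G=A/D\neq0$ be a real plant, with $A,D$ coprime, $D$ monic and $\deg A<\deg D=N$. The number $N$ is its order. The plant is stable if $D$ is Schur, and minimum-phase if $A$ is Schur. The controller is
\begin{equation}
C(z)=\frac{Q(z)}{(z-1)(z+z_1)},\quad Q=(1+z^2)r_1+zr_2+r_3 .
\end{equation}
Throughout, $z_1\in(-1,1)$ is fixed. This covers the rectangular rule and the discretized realizable PID controller of \cite{bajcinca}. The characteristic polynomial
\begin{equation}
p=AQ+B,\qquad B=(z-1)(z+z_1)D,
\end{equation}
is monic. The \emph{total set} is
\[
S(G)=\{r\in\R^3:\ p\text{ is Schur}\}.
\]
It is open and semialgebraic. It is also bounded, since bounded roots give bounded coefficients and $Q=(p-B)/A$.

A \emph{spatial graph} is a finite polygonal graph in $\R^3$ without isolated vertices. A closed regular neighborhood of it is a \emph{handlebody-link}. These are exactly the finite disjoint unions of tamely embedded handlebodies. For a knot or link, the neighborhood consists of solid tori.

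\begin{defn}
A plant \emph{realizes} a spatial graph $K$ if an ambient isotopy of $\R^3$ carries $S(G)$ onto the interior of a regular neighborhood of $K$.
\end{defn}

No additional components or handles are allowed. The problem is to find the graphs that can be realized, and the order needed.

\section{Basic definitions and theorems}
\label{sec:basic}
Division by $A$ and by the decoupling function $z$, as in \cite{bajcinca}, gives
\begin{equation}\label{eq:F}
\frac{p}{zA}=\frac Qz-f,\quad f=-\frac gG,\quad g=\frac{(z-1)(z+z_1)}{z}.
\end{equation}
At $z=e^{j\alpha}$ the term $Q/z$ equals
\begin{equation}\label{eq:w}
w_\alpha(r)=r_2+(2r_1+r_3)\cos\alpha-jr_3\sin\alpha .
\end{equation}
For $0<\alpha<\pi$, the map $w_\alpha:\R^3\to\mathbb C$ is a projection along the singular line of frequency $\alpha$. The image of a set under $w_\alpha$ is called its \emph{shadow}.

\begin{thm}\label{thm:nec}
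If $S=S(G)$ is nonempty, it contains a handlebody-link $H$ such that $S\setminus\intr H$ is a collar $\partial H\times[0,1)$.
\end{thm}

\emph{Proof.} First recall why a component $\Pi$ of a slice $r_3=\text{const}$ is convex. At a boundary point of $\Pi$, the polynomial $p$ has a root $e^{j\alpha}$. By (\ref{eq:w}) this root persists along the line with direction $(1,-2\cos\alpha,0)$. So every boundary point lies on a line that misses the connected set $\Pi$, and therefore cannot lie between two points of $\Pi$.

By Hardt's triviality theorem \cite{bcr}, the map $r_3:S\to\R$ is a trivial bundle over each interval in the complement of a finite set. The components of $S$ over these intervals are contractible; call them prisms. Thicken each polygon $\Pi$ at an exceptional level $t$ to
\[
\{(r_1,r_2)\in\Pi,\ |r_3-t|<\eps(r_1,r_2)\}\subset S,
\]
with $\eps$ positive, continuous and small. These sets are disjoint and contractible, and each meets exactly two prisms, in contractible sets. By the nerve theorem, $S$ is homotopy equivalent to a finite graph.

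Let $R=\prod(1-\zeta\zeta')$, taken over all ordered pairs of roots of $p$. This is a real polynomial in $r$, which vanishes on $\partial S$ and nowhere in $S$. It has finitely many critical values. Hence for small $\delta>0$ the set $H=\{r\in S:R^2\ge\delta\}$ is a compact smooth manifold, and $R^2:S\setminus\intr H\to(0,\delta]$ is a proper submersion. This gives the collar.

Thus $H_2(H)=0$, and the components of $H$ have free fundamental groups. A smooth sphere in $H$ bounds a ball in $\R^3$, and this ball lies in $H$ because $H_2(H)=0$. So $H$ is irreducible. A compact connected orientable irreducible $3$-manifold with nonempty boundary and free fundamental group is a handlebody \cite[Ch.~5]{hempel}. \done

For instance, the total set is never a cube with a knotted tunnel. The same proof applies to a finite multi-model, with $R$ replaced by the product over the models.

\subsection{Regular constraints}
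Smooth constraints $\phi_k\le0$ are called \emph{regular} if at every feasible point the gradients of the active constraints are linearly independent. The interior of the feasible set is then given by $\phi_k<0$. The following form of Ehresmann's argument is standard.

\begin{lem}\label{lem:iso}
Let the constraints $\phi_k(t,r)\le0$ be smooth on $[0,1]\times\Omega$, with $\Omega\subset\R^3$ open, and regular for each $t$. If the set of feasible pairs $(t,r)$ is compact, then the feasible sets for $t=0$ and $t=1$ are ambient isotopic.
\end{lem}

\emph{Proof.} Near a feasible pair, solve $\partial_t\phi_k+v\cdot\nabla\phi_k=0$ for the indices active there, on a neighborhood where the other functions stay negative. Patch these fields $v$ by a partition of unity, with compact support. Near each feasible pair, the resulting flow keeps the active functions constant. It is the required isotopy. \done

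In particular, a compact regular feasible set keeps its isotopy type when the constraints undergo a $C^1$-small change on a compact neighborhood of it.

\subsection{Arc presentations}
An \emph{arc presentation} of $K$ places it in $n$ half-planes, called pages, with a common axis. The graph meets the axis in $m$ points, which are numbered in order and include all vertices. Page $i$ contains a single arc, with endpoints $a_i<b_i$. The cyclic list of the pairs $(a_i,b_i)$ determines $K$ up to isotopy.

Every spatial graph has an arc presentation \cite{leenooh}. The least possible $n$ is its \emph{arc index}. Always $m\le2n$, and $m=n$ for links. A knot with crossing number $c$ has arc index at most $c+2$, see \cite{baepark,leenooh}.

\subsection{Example}
A trefoil has the presentation
\begin{equation}\label{eq:trefoil}
(1,3),\ (2,4),\ (3,5),\ (1,4),\ (2,5),
\end{equation}
with $n=m=5$.

\section{Unstable cylinders}
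\label{sec:cyl}
This section shows how two additional plant states remove a cylinder from the total set. The starting plant is $G_0=1/z$, for which
\[
p_0=Q+z(z-1)(z+z_1),\quad f_0=-(z-1)(z+z_1).
\]
Let $Z_0$ be the compact set of those $r$ for which all roots of $p_0$ satisfy $|z|\le1$. On $Z_0$ one has $Q(1)=p_0(1)\ge0$.

Put $\rho=(1+|z_1|)/2$. Call a real monic cubic \emph{separated} if it has two roots in $|z|<\rho$ and one in $|z-1|<1-\rho$. Such a cubic is Schur exactly when it is positive at $z=1$. Fix an open ball $U_0$ about $r=0$ on which $p_0$ is separated. Within $U_0$, the set $Z_0$ is given by $Q(1)\ge0$.

\begin{defn}\label{def:adm}
A \emph{cut} is a pair $(\alpha,\Delta)$, where $0<\alpha<\pi$ and $\Delta\subset\mathbb C$ is an open disc or half-plane. The \emph{body} of a list of cuts $(\alpha_k,\Delta_k)$, $k=1,\dots,L$, is
\[
Z=Z_0\setminus\bigcup_k w_{\alpha_k}^{-1}(\Delta_k).
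\]
The list is \emph{admissible} if the following two conditions hold.

(i) $0\in Z\subset U_0$, no $\partial\Delta_k$ contains $0$, and the constraints $Q(1)\ge0$, $w_{\alpha_k}\notin\Delta_k$ are regular on $Z$.

(ii) Each $\partial\Delta_k$ contains an \emph{anchor} $u_k\notin w_{\alpha_k}(Z)$. Either $u_k=f_0(e^{j\alpha_k})$, or $u_k\in\partial\Delta_l$ for some $l<k$ with $\alpha_l=\alpha_k$. In the second case, if one of the two boundaries is a line, they cross transversally at $u_k$.
\end{defn}

The anchors are the points at which new loops will be attached to the curve $f(e^{j\alpha})$.

\begin{lem}\label{lem:cuts}
For an admissible list of $L$ cuts there is a stable minimum-phase plant of order $2L+1$ and relative degree one whose total set is ambient isotopic to $\intr Z$. All sufficiently close plants of that order have the same properties.
\end{lem}

\emph{Proof.} Replace each half-plane by a large disc inside it, tangent at its anchor. As the radii grow, suitably normalized constraints converge in $C^1$ near $Z_0$, and transversal crossings persist. So admissibility is preserved, and by Lemma~\ref{lem:iso} so is the isotopy type. Assume from now on that all $\Delta_k$ are discs.

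Let $u_k+d_k$ be the point of $\partial\Delta_k$ opposite to $u_k$, and put
\begin{equation}\label{eq:phi}
\phi_k(r)=\operatorname{Re}\frac{d_k}{w_{\alpha_k}(r)-u_k}-1 .
\end{equation}
With $w=w_{\alpha_k}(r)$,
\[
|w-u_k|^2\phi_k=|d_k/2|^2-|w-u_k-d_k/2|^2 ,
\]
so $\phi_k>0$ describes the $k$th cylinder. By (ii), there is a compact neighborhood $U\subset U_0$ of $Z$ on which all $\phi_k$ are smooth. By compactness of $Z_0\setminus\intr U$, one can write
\[
\R^3=U\cup E_0\cup E_1\cup\dots\cup E_L,
\]
where $E_0$ is closed and disjoint from $Z_0$, and $E_k$, $k\ge1$, is a compact subset of the $k$th open cylinder.

The claim is that for each $k=0,\dots,L$ and each $\eta>0$ there are monic coprime $A,D$ of degrees $2k,2k+1$, with $A$ Schur, which have three properties.

(a) For $r\in U$,
\[
p=p^\circ\prod_{l\le k}(z-\zeta_l)(z-\bar\zeta_l),
\]
where $p^\circ$ is a separated cubic and the $\zeta_l(r)$ are simple nonreal roots of $p$, smooth in $r$. For some constants $\eps_l>0$, the functions $\psi_l=(|\zeta_l|^2-1)/(2\eps_l)$ satisfy $\|\psi_l-\phi_l\|_{C^1(U)}<\eta$.

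(b) For $r\in E_0\cup\dots\cup E_k$, some root of $p$ has $|z|>1$.

(c) If a cut $i>k$ is anchored on $f_0$ or on a cut $l\le k$, then for some $\alpha$
\[
|\alpha-\alpha_i|+|f(e^{j\alpha})-u_i|<\eta .
\]

For $k=0$ take $G_0$. For $k\ge1$ take a plant for $k-1$ with tolerance $\eta'<\eta$. Let $\alpha$ be given by (c) for the cut $k$, and put $z_0=e^{j\alpha}$, $u=f(z_0)$. If $\eta'$ is small enough, the function
\[
s_0(r)=\frac{d_k}{w_\alpha(r)-u}-1
\]
is smooth on $U\cup E_k$. Its real part is then positive on $E_k$, and at distance less than $\eta$ from $\phi_k$ in $C^1(U)$.

With $\gamma=d_kz_0/g(z_0)$, write
\[
\frac{\gamma}{z-(1-\eps)z_0}+\frac{\bar\gamma}{z-(1-\eps)\bar z_0}=\frac{\Lambda}{\chi},
\]
where $\chi$ is the product of the two denominators. Define the new plant by
\begin{equation}\label{eq:step}
A_\eps=A\chi,\qquad D_\eps=D\chi-\eps\Lambda A .
\end{equation}
For small $\eps>0$, these polynomials are real and monic, and $A_\eps$ is Schur. Evaluating $D_\eps$ at the roots of $A$ and of $\chi$ shows that they are coprime. Moreover,
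\[
f_\eps=f+\eps g\Lambda/\chi,\qquad p_\eps=\chi p-\eps zg\Lambda A .
\]

Substitute $z=z_0(1+\eps s)$. The function $(s+1)(Q/z-f_\eps)$ extends analytically in $(s,r,\eps)$ to $\eps=0$, where it equals
\[
(s+1)(w_\alpha(r)-u)-d_k .
\]
This has the simple zero $s_0(r)$. By the implicit function theorem, $p_\eps$ has a simple root $\zeta_k=z_0(1+\eps s_\eps(r))$, with $s_\eps\to s_0$ in $C^1(U\cup E_k)$. Hence
\[
\frac{|\zeta_k|^2-1}{2\eps}=\operatorname{Re}s_\eps+\frac\eps2|s_\eps|^2\ \to\ \operatorname{Re}s_0
\]
in the same norm. This proves (a) for the new root, and (b) on $E_k$.

The polynomial $p_\eps$ is smooth in $(r,\eps)$ and equals $(z-z_0)(z-\bar z_0)p$ at $\eps=0$. On $U$ one has $p(z_0)\ne0$, because $w_\alpha\ne u$. So the earlier roots $\zeta_l$ remain simple and converge in $C^1(U)$, and the remaining cubic stays separated. This completes (a).

The parameters for which all roots of $p_\eps$ satisfy $|z|\le1$ lie in a ball independent of small $\eps$, since $Q=(p_\eps-B_\eps)/A_\eps$. Within that closed ball, property (b) for the earlier sets persists by compactness.

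The earlier instances of (c) persist, since $f_\eps\to f$ away from $z_0,\bar z_0$, and their frequencies may be moved slightly. For real $\omega$,
\[
f_\eps(z_0e^{j\eps\omega})\to u+\frac{d_k}{1+j\omega}.
\]
These limits are dense in the circle $\partial\Delta_k+u-u_k$, which gives the new instances. The claim follows with $\eps_k=\eps$ sufficiently small.

Now take $k=L$. Since $p(1)=A(1)Q(1)$ and $A(1)>0$, properties (a) and (b) give
\[
S(G)=\{r\in U:\ Q(1)>0,\ \psi_1<0,\dots,\psi_L<0\}.
\]
For small $\eta$ this set is ambient isotopic to $\intr Z$, by Lemma~\ref{lem:iso}. By (i), all $\psi_l(0)$ are then negative. So at $r=0$ the polynomial $p=(z-1)(z+z_1)D$ has at most one root outside the open unit disc, counted with multiplicity. Therefore $D$ is Schur. Finally, the continuity arguments above preserve (a) and (b) under any small change of the plant coefficients. \done

\section{Stable knots}
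\label{sec:knots}
It remains to cut out a given graph. Think of one coordinate $y$ as time. The cross-section will consist of a low hall, connected through $n$ gates to $n$ high chambers. The hall represents the axis of an arc presentation, and the chambers represent its pages. Between consecutive points of the axis, a rising floor removes the hall but spares the tops of the chambers. Slightly tilted cylinders close gate $i$ at all axis points except $a_i$ and $b_i$.

\begin{lem}\label{lem:body}
If $K$ has an arc presentation with $n$ pages and $m$ axis points, there is an admissible list of $8n+m+11$ cuts whose body is ambient isotopic to a regular neighborhood of $K$.
\end{lem}

\emph{Proof. Step 1: coordinates.} Three frequencies are used: $\pi/3$, $2\pi/3$ and $\beta=\arccos(\frac12-\tau)$, with $\tau>0$ small. By (\ref{eq:w}) there are linear coordinates $x',y',h'$ in which
\begin{align*}
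w_{\pi/3}&=x'+jh',\qquad w_{2\pi/3}=y'+jh',\\
w_\beta&=(1-\tau)x'+\tau y'+j\kappa h',\\
Q(1)&=(3x'-y')/2,
\end{align*}
where $\kappa=2\sin\beta/\sqrt3=1+O(\tau)$. Put
\[
(x,y,h)=(0,\,30m+20,\,-10)+(x',y',h')/\delta .
\]
This changes each shadow plane by a similarity, so cuts may be specified in $(x,y,h)$. The scale $\delta>0$ is chosen last.

\emph{Step 2: hall and chambers.} Let $x_i=11(i-1)$. Four half-plane cuts of frequency $\pi/3$ confine $(x,h)$ to the rectangle
\begin{equation}\label{eq:rect}
-4\le x\le x_n+8,\qquad -11\le h\le0 .
\end{equation}
Consider the open discs of radius $3$ with the centers
\[
\begin{array}{ll}
\Sigma_i:\ (x_i,0), & M_i:\ (x_i,-6),\\
V_i:\ (x_i+4,-5),\quad & W_i:\ (x_i+7,0),
\end{array}
\]
for $1\le i\le n$, together with $W_0$. The overlapping pairs are exactly $M_iV_i$, $V_iW_i$ and $W_{i-1}\Sigma_i$. The discs $\Sigma_i$ and $M_i$ touch at the \emph{gate} $(x_i,-3)$. All other distances between centers are at least $\sqrt{41}$.

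Removing all these discs from (\ref{eq:rect}) leaves $n+1$ closed Jordan regions. \emph{Chamber} $i$ is enclosed by $\Sigma_i,M_i,V_i,W_i$ and the ceiling $h=0$. The remaining region is the \emph{hall}, which meets chamber $i$ only at gate $i$. All corners not on the ceiling have $h\le-2$. Above $h=-2$ there remain only the $n$ \emph{channels}
\[
\sqrt{9-h^2}\le x-x_i\le7-\sqrt{9-h^2}.
\]
Channel $i$ contains the point $e_i=(x_i+\frac72,-\frac12)$.

Take $M_i,V_i,W_i$ as cuts of frequency $\pi/3$. Each $\Sigma_i$ will be replaced by three cuts in Step 4.

\emph{Step 3: floor and ends.} Put $Y=30m+33n+20$ and
\[
t_0=0,\quad t_\nu=30\nu+15\ \ (0<\nu<m),\quad t_m=Y+1 .
\]
At frequency $2\pi/3$, cut out the half-plane $y<20$ and the \emph{floor discs}
\begin{equation}\label{eq:floor}
(y-t_\nu)^2+(h+12)^2<11^2,\qquad 0<\nu<m .
\end{equation}
The constraint $Q(1)\ge0$ reads $y\le3x+30m+20$. Over (\ref{eq:rect}), its boundary lies in $30m+8\le y<Y$. This constraint and $y\ge20$ are called the \emph{ends}. Define the \emph{zones}
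\begin{align*}
I_\nu&=[30\nu-12,\,30\nu+12]\quad(1\le\nu<m),\\
I_m&=[30m-12,\,Y].
\end{align*}
Then $I_\nu\subset(t_{\nu-1},t_\nu)$. Between the zones, (\ref{eq:floor}) leaves only heights $h>-12+\sqrt{112}>-3/2$.

\emph{Step 4: shutters.} To page $i$ assign the three disjoint intervals
\begin{equation}\label{eq:J}
[t_0,t_{a_i-1}],\qquad[t_{a_i},t_{b_i-1}],\qquad[t_{b_i},t_m],
\end{equation}
some of which may be points. If $\nu\in\{a_i,b_i\}$, the zone $I_\nu$ misses all three. Otherwise it lies in the interior of exactly one.

For each interval $J$ in (\ref{eq:J}), with midpoint $y_J$ and half-length $\ell_J$, make the cut of frequency $\beta$
\begin{equation}\label{eq:shutter}
\big((1-\tau)(x-x_i)+\tau(y-y_J)\big)^2+\kappa^2(h-h_J)^2<9,
\end{equation}
where $h_J=3/\kappa-3-\tau^2\ell_J^2/12$. Its section at time $y$ is an ellipse, called a \emph{shutter}. The shutter is $O(\tau)$-close to $\Sigma_i$ and moves horizontally with speed $O(\tau)$. All estimates are uniform in $18\le y\le Y$, with constants depending on $n$ and $m$.

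Near the gate put $x=x_i+\tau\hat x$ and $h=-3+\tau^2\hat h$. As $\tau\to0$, the top of $M_i$ and the bottom of the shutter converge smoothly, on compact sets, to
\[
\hat h=-\frac{\hat x^2}{6},\qquad
\hat h=\frac{(\hat x+y-y_J)^2}{6}-\frac{\ell_J^2}{12}.
\]
The vertical gap between these parabolas is
\begin{equation}\label{eq:gap}
\frac13\Big(\hat x+\frac{y-y_J}{2}\Big)^2+\frac{(y-y_J)^2-\ell_J^2}{12}.
\end{equation}

Let $\tau$ be small and let $y$ lie in a zone, so that it stays away from the endpoints of $J$. The exact gap is strictly convex in $x$, and so (\ref{eq:gap}) accounts for all its zeros. If $y\notin J$, the closed shutter misses the closure of $M_i$. If $y\in J$, the two boundaries cross transversally at exactly two points. These points have bounded speed in $(\hat x,\hat h)$, hence speed $O(\tau)$ in $(x,h)$.

Two shutters of one gate are translates of each other and move with the same velocity. Their limiting parabolas cross once, transversally. By central symmetry, the only other common point of the two ellipses lies above the ceiling. At most one shutter meets $M_i$ at a given time in a zone, so no three curves meet near a gate. Away from the gates, the corners are small perturbations of the transversal corners of Step 2.

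Let $T_y$ be the rectangle (\ref{eq:rect}) without the shutters and the discs $M_i,V_i,W_i$. For $y\in I_\nu$ it has been shown that:
\begin{itemize}
\item each corner of $T_y$ is a transversal crossing of two curves, and all curves and corners move with speed $O(\tau)$;
\item chamber $i$ is joined to the hall by one passage if $\nu\in\{a_i,b_i\}$, and is otherwise separated from it by one overlap of a shutter with $M_i$.
\end{itemize}
In particular, the components of $T_y$ are closed topological discs. One contains the hall, and each of the others is a closed-off chamber.

\emph{Step 5: regularity.} Let $Z$ be the compact set defined by the constraints of Steps 2--4. Call those defining $T_y$ the first group, and the floor discs and ends the second group. At most one constraint of the second group is active at any point of $Z$.

Suppose that $y$ lies in a zone. The active constraints of the first group have independent gradients in $(x,h)$. By Step 4 they have a common tangent vector $(O(\tau),1,O(\tau))$. An active constraint of the second group has a unit normal whose $y$-component is at least $3/11$ in modulus. For small $\tau$ this normal is not orthogonal to the tangent vector, so all active gradients are independent.

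Suppose that $y$ lies between the zones. Then $h>-3/2$, and only the ceiling, one floor disc and one channel wall can be active. The first two exclude each other, since the floor stays in $h\le-1$. Both have zero $x$-derivative, while the wall does not. So the constraints are regular. Fix such a small $\tau$.

\emph{Step 6: the isotopy type.} Choose a smooth map $\theta$ of $[18,Y]$ into itself, with $\theta=30\nu$ on $I_\nu$. In (\ref{eq:shutter}) replace $y$ by $(1-t)y+t\theta(y)$, where $0\le t\le1$. This substitution maps each zone into itself, with derivative in $[0,1]$, so Step 5 applies for every $t$. By Lemma~\ref{lem:iso}, $Z$ is ambient isotopic to the set $Z^*$ obtained at $t=1$.

Over $I_\nu$, the set $Z^*$ is a plate
\[
(x,h)\in T_{30\nu},\qquad y^-(x,h)\le y\le y^+(x,h),
\]
with continuous functions $y^-<30\nu<y^+$. Between consecutive plates, $Z^*$ consists of $n$ tubes. The sections of tube $i$ are the parts of channel $i$ above the floor. They are discs that vary continuously with $y$ and contain $e_i$ in their interior.

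In the planar picture of Step 2, draw an embedded star $\Upsilon$ with its center in the hall. Its $i$th leg passes through gate $i$ and ends at $e_i$. After a small displacement near the gates, the legs with $\nu\in\{a_i,b_i\}$ form a tree inside the hall component of $T_{30\nu}$. A closed planar disc is a regular neighborhood of any tree or point in its interior. Consequently the union of the plates and tubes is a regular neighborhood of the graph which consists, for each $i$, of
\begin{itemize}
\item the segment $(x,h)=e_i$, $30\le y\le30m$;
\item the copies of leg $i$ at the times $30a_i$ and $30b_i$.
\end{itemize}
Delete the free ends of the segments and undo the displacements. This does not change the isotopy type of the neighborhood. The graph now lies in the book $\Upsilon\times\R$, and page $i$ contains one arc from the axis point $a_i$ to the axis point $b_i$. The pages occur in the cyclic order $1,\dots,n$. Numbering the pages of the given presentation in the same sense of rotation, this graph is isotopic to $K$.

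\emph{Step 7: anchors.} As $\delta\to0$, the set $Z$ shrinks to $r=0$. For small $\delta$ it lies in $U_0$, and it is then the body of the listed cuts. The point $r=0$ has $(x,h)=(0,-10)$ and lies in $Z$. Only the constraint $Q(1)\ge0$ is active there. This gives condition (i).

For (ii), auxiliary cuts are added. Their closures miss the corresponding shadows of $Z$, so they affect neither the body nor (i). Since $f_0(e^{j\alpha})\ne0$, for small $\delta$ each of the three frequencies has such a half-plane whose boundary passes through $f_0(e^{j\alpha})$ and is parallel to neither axis. List these three cuts first.

Next add the half-planes $h>1$ at the frequencies $\pi/3$ and $\beta$, and $h<-12$ at $2\pi/3$. These three, and the five half-planes of Steps 2 and 3, are anchored where their boundaries cross the oblique lines. The discs $W_i$ and the shutters are anchored on $h=1$, and the floor discs on $h=-12$. All these crossings are transversal and lie outside the shadows.

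Finally, add the largest disc contained in $W_i\cap V_i$. Its closure lies in $W_i\cup V_i$ and hence misses the shadow. It touches $\partial W_i$, where it is anchored, and $\partial V_i$, where it anchors $V_i$. The largest disc in $V_i\cap M_i$ anchors $M_i$ in the same way.

There are $5$ half-planes, $3n+1$ fixed discs, $m-1$ floor discs, $3n$ shutters and $2n+6$ auxiliary cuts. Their total is $8n+m+11$. \done

Lemmas~\ref{lem:cuts} and~\ref{lem:body} give the main result.

\begin{thm}\label{thm:main}
Fix $z_1\in(-1,1)$. Every spatial graph is realized by a stable minimum-phase plant of relative degree one. If the graph has an arc presentation with $n$ pages and $m$ axis points, the order can be taken to be
\begin{equation}
N=16n+2m+23 .
\end{equation}
In particular, $N=18n+23$ for links. The realizing plants of this order contain a nonempty open set in coefficient space.
\end{thm}

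Thus every handlebody-link allowed by Theorem~\ref{thm:nec} occurs, which answers question (A). A knot with crossing number $c$ is realized at order at most $18c+59$.

\subsection{Example: (cont.)}
For the presentation (\ref{eq:trefoil}), one has $Y=335$ and
\[
(t_0,\dots,t_5)=(0,45,75,105,135,336).
\]
The page $(2,4)$ receives the shutters for $[0,45]$, $[75,105]$ and $[135,336]$. Its gate is therefore open in the zones $I_2$ and $I_4$ only. There are $56$ cuts in all. Starting from $1/z$, $56$ applications of (\ref{eq:step}) give a stable minimum-phase plant of order $113$, whose PID stabilizers form one open solid torus tied in a trefoil.

Likewise, the presentation $(1,3),(2,4),(1,3),(2,4)$ gives a plant of order $95$ whose total set consists of two linked rings.

\section{Necessary plant order}
\label{sec:order}
Question (B) is settled, in the worst case, by counting the homotopy types of the unstable set. Below, $C_1,C_2,C_3$ are absolute constants.

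\begin{lem}\label{lem:count}
For $k\ge3$, the complements of links with a presentation of $10k$ arcs have at least $k!/C_1^k$ homotopy types.
\end{lem}

\emph{Proof.} Join two labelled $k$-cycles by a perfect matching. This gives $k!$ labelled cubic graphs. A labelling is determined by two walks on $k$ vertices each, so an isomorphism class occurs at most $(2k\,3^{k-1})^2$ times. Subdivide each edge once. The resulting graph $\mathcal G$ has $\mu=5k$ nodes, all of degree two or three, and no cycle of length less than six. It determines the cubic graph.

Represent each node by a closed curve made of two arcs with common endpoints, using distinct pages and axis points for distinct nodes. Such a curve bounds a disc in its two pages. Counting intersections with this disc shows that two curves have linking number $\pm1$ if both their endpoints and their pages alternate, and $0$ otherwise.

Let the original vertices have disjoint segments of the axis between their endpoints. Give each subdivision node one endpoint inside the segment of each of its two neighbors. A pair of pages corresponds to a chord of a circle around the axis. Use horizontal chords near the center for the original vertices, and vertical chords near the center for the subdivision nodes. The link has $10k$ arcs, and two components have odd linking number exactly when their nodes are adjacent.

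Over $\mathbb F_2$, a class $\xi$ in $H^1$ of the complement is given by its values $\xi_i$ on the meridians. The boundary tori form a basis of $H_2$. The value of $\xi\cup\xi'$ on torus $i$ is
\begin{equation}\label{eq:cup}
\sum_{l\sim i}(\xi_i\xi'_l+\xi_l\xi'_i),
\end{equation}
where $\sim$ denotes adjacency in $\mathcal G$. Call the rank of the map $\xi'\mapsto\xi\cup\xi'$ the rank of $\xi$.

A unit vector has rank two or three. If $\xi_i=1$, row $i$ of (\ref{eq:cup}) is supported exactly on the neighbors of $i$, and possibly on $i$ itself. Two such rows are distinct, because $\mathcal G$ has no cycle of length three or four. So every nonzero class has rank at least two.

Nodes at mutual distance at least three give rows with disjoint supports, and a ball of radius two has at most ten nodes. Hence a class of rank at most three is supported on at most $30$ nodes. Its support cannot split into two nonempty parts at distance at least three, since the matrix would then be block diagonal, of rank at least four. The support therefore lies in a ball of radius $60$. It follows that there are at most $C_2\mu$ classes of rank at most three.

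The cohomology ring thus leaves at most $2^{C_2\mu}$ candidates for the set of unit vectors. That set determines $\mathcal G$, since two unit vectors have a nonzero product exactly when their nodes are adjacent. So one homotopy type accounts for at most $2^{5C_2k}$ isomorphism classes of graphs. \done

\begin{thm}\label{thm:lower}
There is a constant $c_0>0$ with the following property. For every sufficiently large $n$, some link of arc index at most $n$ is realized by no strictly proper plant of order less than $c_0n$.
\end{thm}

\emph{Proof.} Basu and Vorobjov \cite[Thm.~2.1]{basu} proved the following. If a subset of $\R^3\times\R^q$ is defined by a Boolean formula in $s$ polynomials of degree at most $d$, then its fibers over $\R^q$ have at most $(8sqd)^{O(q)}$ homotopy types.

A plant of order $N$ has $q=2N$ coefficients. The Schur--Cohn conditions describe stability of $p$ by $N+2$ polynomials of degree $O(N)$ in $r$ and these coefficients. So the sets $\R^3\setminus S(G)$, over all plants of order at most $N$, have at most $(N+1)^{C_3N}$ homotopy types.

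If $G$ realizes a link, this set is homotopy equivalent to the link complement. Suppose that order at most $N$ suffices for all links of arc index at most $n$, and put $k=\lfloor n/10\rfloor$. Lemma~\ref{lem:count} gives
\[
(N+1)^{C_3N}\ge k!/C_1^k .
\]
For large $n$ this forces $N\ge c_0n$. \done

\section{Conclusion}
For strictly proper plants and a fixed stable second controller pole, convexity of the slices makes the total set of PID stabilizers a union of handlebodies, up to a collar. It places no restriction on how they are knotted or linked, and neither does the assumption that the plant is stable and minimum-phase. The order needed to realize all links of arc index at most $n$ is $\Theta(n)$. The constructed plants have lightly damped, nearly cancelling poles and zeros. The smallest order at which a knot appears is left open; it is at most $113$.

\end{document}
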